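\documentclass[preprint]{elsarticle}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage[margin=1.00in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand*\conj[1]{\overline{#1}}
\newcommand\abs[1]{\left|#1\right|}
\newcommand\norm[1]{\left\Vert#1\right\Vert}
\newcommand\fes[1]{\operatorname{Fes}\left(#1\right)}
\newcommand\opt[1]{\operatorname{Opt}\left(#1\right)}
\newcommand\dia[1]{\operatorname{d}\left(#1\right)}
\newcommand\lop[1]{\operatorname{LOP}\left(#1\right)}
\newcommand\tsp[1]{\operatorname{TSP}\left(#1\right)}
\newcommand\BP{\mathrm{BP}}
\newcommand\BPD{\conj{\mathrm{BPD}}}
\newcommand\LOD{\conj{\mathrm{LOD}}}
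\newcommand\TSD{\conj{\mathrm{TSD}}}
\newcommand\one{\mathbf{1}}
\newcommand\Ex{\mathbb{E}}
\newcommand\cF{\mathcal{F}}
\newcommand\cP{\mathcal{P}}
\newcommand\cN{\mathcal{N}}
\newcommand\cT{\mathcal{T}}
\newcommand\cG{\mathcal{G}}
\newcommand\cW{\mathcal{W}}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\dfc}{def}

\begin{document}

\begin{frontmatter}
\title{The Optimal Diameter of the Linear Ordering Problem Requires Extended Formulations of Size $n^{\Omega(n)}$ and, under ETH, Time $n^{\Omega(n)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The optimal diameter of a binary program measures how far apart two of its optimal solutions can be.
Cameron, Charmot, and Pulaj compute it by optimizing over the diameter polytope.
For the linear ordering problem and the symmetric traveling salesman problem, they show that this polytope inherits the facets of the original one.
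We determine whether it also inherits the complexity.
The linear ordering problem on $n$ items can be solved in time $2^{O(n)}$ and has an extended formulation of size $2^{O(n)}$.
We prove, unconditionally, that its diameter polytope has extension complexity $2^{\Theta(n\log n)}$.
Assuming the Exponential Time Hypothesis (ETH), we prove that its optimal diameter cannot be computed in time $2^{o(n\log n)}$, even for polynomially bounded integer weights.
Thus, up to the constant in the exponent, enumerating all rankings is best possible.
Both bounds rest on one construction, which encodes a constraint system in the most distant pairs of optimal rankings.
In contrast, for the traveling salesman problem on $n$ cities, the optimal diameter can be computed in time $2^{O(n)}$ and the diameter polytope has extension complexity $2^{\Theta(n)}$.
\end{abstract}

\begin{keyword}
\texttt{extension complexity, exponential time hypothesis, linear ordering problem, maximum diversity}
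\MSC[2020] 52B12 \sep 68Q17 \sep 90C09 \sep 90C27 \sep 90C57
\end{keyword}

\end{frontmatter}

\section{Introduction}
A ranking computed from data deserves little trust if a very different ranking fits the data equally well.
To detect such situations without listing all optima, Cameron, Charmot, and Pulaj~\cite{Cameron2020} introduced the optimal diameter of a binary program, a second binary program that computes it, and the diameter polytope underlying that program.
Their main examples are the linear ordering problem (LOP) and the symmetric traveling salesman problem (TSP).
In both, every facet of the original polytope yields facets of the diameter polytope.
For the LOP, the optimal diameter is twice the largest Kendall tau distance between two optimal rankings, and it serves as a measure of the rankability of data~\cite{Cameron2021}.

This article asks whether the enumeration of optima can really be avoided.
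Both problems have $2^{\Theta(n\log n)}$ feasible solutions, and for both, dynamic programming gives an algorithm with running time $2^{O(n)}$ and an extended formulation of size $2^{O(n)}$~\cite{Held1962}.
One might hope that passing from one solution to two costs no more than squaring these bounds, as it does, up to polynomial factors, for many dynamic programs on tree decompositions~\cite{Baste2022}.
We show that, for the LOP, the single exponential bounds are lost altogether.

Section~\ref{sec:bp} contains the definitions and two general upper bounds.
In Section~\ref{subsec:pairs}, we show that the most distant pairs of optimal rankings of $O(m)$ items can encode the solutions of a constraint system with $m$ variables, each taking $m^{\Omega(1)}$ values.
In Section~\ref{subsec:time}, we deduce that, under the Exponential Time Hypothesis (ETH), the optimal diameter of the LOP with polynomially bounded weights cannot be computed in time $2^{o(n\log n)}$ (Theorem~\ref{thm:time}).
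In Section~\ref{sec:poly}, we prove without any hypothesis that the diameter polytope of the LOP has extension complexity $2^{\Theta(n\log n)}$ (Theorem~\ref{thm:xc}).
This holds even for a projection that has only one coordinate more than the linear ordering polytope.
Section~\ref{sec:tsp} shows that the TSP behaves differently: there, both single exponential bounds survive.

We now place these results among earlier work.
Brightwell and Massow~\cite{Brightwell2013} proved that it is NP-hard to find two most distant linear extensions of a poset, so the optimal diameter of the LOP is NP-hard even when an optimal ranking is known.
Arrighi et al.~\cite{Arrighi2021} gave a parameterized algorithm for diverse Kemeny rankings, and Kondo~\cite{Kondo2014} modeled the search for two closest optimal rankings under two objectives.
Our time bound applies to both of these problems (Corollary~\ref{cor:kemeny}).
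To our knowledge, the strongest previous lower bounds for the optimal diameter and the diameter polytope of the LOP were of the form $2^{\Omega(n)}$, which hold already for a single ranking; for running time, see~\cite[Section 3]{Arrighi2021}.

Several of our tools have precedents.
Guessing how often each label occurs, so that a permutation can store a labeling, follows the reduction of Cygan et al.~\cite{Cygan2017} for subgraph isomorphism.
The slack matrix in Section~\ref{sec:poly} is a lifted Tseitin matrix.
G\"o\"os, Jain, and Watson~\cite{Goos2018} proved the bound $2^{\Omega(m/\log m)}$ for such matrices on graphs with $m$ edges, and our final counting step follows their argument and that of Rothvoss~\cite{Rothvoss2017}.
Bounds of the form $2^{\Omega(m)}$ for explicit polytopes of bounded-degree graphs were obtained recently in~\cite{BoundedIndependence2026}.
We need a bound of the form $q^{\Omega(m)}$, where the alphabet size $q$ is a small power of $m$, whereas the lifting theorem of Kothari, Meka, and Raghavendra~\cite{Kothari2017} requires a large power.
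We therefore prove the bound directly for a suitable graph.
In doing so, we borrow the decomposition into dense pieces from~\cite{Goos2016,Goos2020} and the conditioning argument from~\cite{BarYossef2004}.

\section{The Optimal Diameter of a Binary Program}\label{sec:bp}
Let $\BP$ be the problem of maximizing $c^{T}x$ over a non-empty set $\fes{\BP}\subseteq\{0,1\}^{N}$, where $c$ is an integer vector.
Let $\opt{\BP}$ be its set of optimal solutions, and let $P_{\BP}:=\conv\fes{\BP}$.
We write $[N]:=\{1,\ldots,N\}$ and denote the all ones vector by $\one$.
Logarithms are in base two, and running times omit factors that are polynomial in the input length.

\begin{definition}[\cite{Cameron2020}]
The \emph{optimal diameter} of $\BP$ is
\[
\dia{\BP}:=\max_{x,y\in\opt{\BP}}\norm{x-y}^{2},
\]
and the \emph{diameter polytope} of $\BP$ is
\[
P_{\BPD}:=\conv\left\{x\oplus y\oplus z\colon x,y\in\fes{\BP},~z\in\{0,1\}^{N},~x+y-z\leq\one\right\}.
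\]
\end{definition}

Suppose that all feasible solutions have the same number of ones, as in the LOP and the TSP.
Then, for small $\epsilon>0$, any vertex of $P_{\BPD}$ that maximizes
\begin{equation}\label{eq:obj}
c^{T}(x+y)-\epsilon\one^{T}z
\end{equation}
provides two optimal solutions that attain $\dia{\BP}$; see~\cite[Section 2]{Cameron2020}.

The \emph{extension complexity} $\xc(P)$ of a polytope $P$ is the least number of inequalities in a linear system whose solution set has $P$ as an affine image.
The \emph{nonnegative rank} of a matrix is the least number of nonnegative rank one matrices that sum to it.
We collect three standard facts, of which (b) is due to Balas~\cite{Balas1998} and (c) to Yannakakis~\cite{Yannakakis1991}; see also~\cite[Fact 2]{Goos2018}.

\begin{theorem}\label{thm:facts}
Let $P,P_{1},\ldots,P_{r}$ be non-empty polytopes in the same space.
\begin{enumerate}[(a)]
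\item Every face and every affine image of $P$ has extension complexity at most $\xc(P)$.
\item The convex hull of $P_{1}\cup\cdots\cup P_{r}$ has extension complexity at most $\sum_{i}\left(\xc(P_{i})+1\right)$.
\item The matrix of slacks of finitely many valid inequalities of $P$ at finitely many points of $P$ has nonnegative rank at most $\xc(P)+1$.
\end{enumerate}
\end{theorem}

Our first upper bound corresponds to enumerating one of the two solutions.

\begin{proposition}\label{prop:enum}
We have $\xc(P_{\BPD})\leq\abs{\fes{\BP}}\left(\xc(P_{\BP})+2N+1\right)$.
Also, an optimal solution farthest from a given $\bar{x}\in\fes{\BP}$ can be found by one linear optimization over $\fes{\BP}$.
\end{proposition}
\begin{proof}
Fix $\bar{x}$ and consider the polytope of all $\bar{x}\oplus y\oplus z$ with $y\in P_{\BP}$ and $\bar{x}_{i}y_{i}\leq z_{i}\leq 1$ for $i\in[N]$.
To maximize a linear function over it, we may set each $z_{i}$ to its lower or upper bound according to the sign of its coefficient, which leaves an affine function of $y$.
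Hence, the polytope is integral.
Its integer points are the vertices of $P_{\BPD}$ with $x=\bar{x}$, so the bound follows from Theorem~\ref{thm:facts}(b).
For the second claim, maximize $(N+1)c^{T}y+\norm{\bar{x}-y}^{2}$, which is an affine function of $y\in\{0,1\}^{N}$.
\end{proof}

The second bound is useful when feasible solutions are close to one another.
It is a standard color coding argument; compare~\cite{Fomin2020} for pairs of matchings.

\begin{proposition}\label{prop:universal}
Let $1\leq w\leq N$, and suppose that $\norm{x-y}^{2}\leq w$ for all $x,y\in\fes{\BP}$.
Then
\[
\xc(P_{\BPD})\leq 2^{O(w)}N^{O(1)}\left(\xc(P_{\BP})+1\right),
\]
and $\dia{\BP}$ can be computed in $2^{O(w)}N^{O(1)}$ steps, counting a linear optimization over $\fes{\BP}$ as one step.
\end{proposition}
\begin{proof}
By~\cite{Naor1995}, one can construct in time $2^{O(w)}N^{O(1)}$ a family $\cW$ of subsets of $[N]$ such that every subset of every set $D\subseteq[N]$ with $\abs{D}\leq w$ equals $W\cap D$ for some $W\in\cW$.
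Thus, for all $x,y\in\fes{\BP}$, there is a $W\in\cW$ with
\begin{equation}\label{eq:split}
x_{i}\geq y_{i}~\text{ for }i\in W,\qquad x_{i}\leq y_{i}~\text{ for }i\notin W.
\end{equation}
Let $P_{W}$ consist of all $x\oplus y\oplus z$ such that $x,y\in P_{\BP}$, $y_{i}\leq z_{i}\leq 1$ for $i\in W$, and $x_{i}\leq z_{i}\leq 1$ for $i\notin W$.
As in the previous proof, $P_{W}$ is integral, and so $P_{W}\subseteq P_{\BPD}$.
By~\eqref{eq:split}, every vertex of $P_{\BPD}$ lies in some $P_{W}$, and Theorem~\ref{thm:facts}(b) gives the bound.

Next, let $c_{W}$ have entries $1$ on $W$ and $-1$ elsewhere.
Then $c_{W}^{T}(x-y)\leq\norm{x-y}^{2}$, with equality under~\eqref{eq:split}.
Hence, $\dia{\BP}$ is the largest difference between the maximum and the minimum of some $c_{W}^{T}x$ on $\opt{\BP}$.
These extremes are found by maximizing $\left((N+1)c\pm c_{W}\right)^{T}x$.
\end{proof}

\section{The Optimal Diameter of the LOP}\label{sec:lop}
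A \emph{ranking} $\sigma$ is a linear order of $n$ items.
Its incidence vector $x^{\sigma}\in\{0,1\}^{n(n-1)}$ has $x^{\sigma}_{ij}=1$ if and only if $i$ precedes $j$.
The problem $\lop{a}$ asks for a ranking of maximum \emph{value} $a^{T}x^{\sigma}$.
We denote its polytope by $P^{n}_{\mathrm{LO}}$ and its diameter polytope by $P^{n}_{\LOD}$.
The \emph{Kendall tau distance} $K(\sigma,\tau)$ is the number of pairs of items on which $\sigma$ and $\tau$ disagree, so that $\norm{x^{\sigma}-x^{\tau}}^{2}=2K(\sigma,\tau)$.
We begin with the bounds obtained by enumeration.

\begin{proposition}\label{prop:lop-upper}
The problem $\lop{a}$ can be solved in time $2^{n}$, and $\xc(P^{n}_{\mathrm{LO}})\leq n2^{n-1}$.
Its optimal diameter can be computed in time $n!\,2^{n}$, and $\xc(P^{n}_{\LOD})\leq n!\,2^{O(n)}$.
\end{proposition}
\begin{proof}
Rankings correspond to paths from $\emptyset$ to $[n]$ in the acyclic digraph with the $n2^{n-1}$ arcs $(S,S\cup\{j\})$, where $S\subseteq[n]$ and $j\notin S$.
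The entry $x_{ij}$ is the total flow on the arcs $(S,S\cup\{j\})$ with $i\in S$.
This proves the first two claims, and the others follow from Proposition~\ref{prop:enum}.
\end{proof}

\subsection{Most Distant Pairs of Optimal Rankings}\label{subsec:pairs}
We will encode the following objects in pairs of rankings.

\begin{definition}\label{def:system}
A \emph{constraint system} consists of a graph $\Gamma$ with $m$ edges, a set $[T]$ of \emph{labels}, and a set of \emph{allowed} pairs of labels for every two edges with a common endpoint.
We require that $T^{12}\leq m$ and that $\Gamma$ has maximum degree at most $T$.
A \emph{solution} is a map $\xi\colon E(\Gamma)\to[T]$ that gives an allowed pair to every two such edges.
Its incidence vector in $\{0,1\}^{E(\Gamma)\times[T]}$ has a one in position $(e,t)$ if and only if $\xi(e)=t$.
\end{definition}

The idea is as follows.
We cannot afford an item for each edge and each label, so we let groups of edges share a supply of labeled tiles.
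An optimal ranking will place tiles at the vertices so that the constraints at each vertex hold, but it will not relate the tiles at the two ends of an edge.
That relation is supplied by a second optimal ranking, because maximum distance forces each tile to move to the other end of its edge.

Fix a constraint system, and subdivide every edge of $\Gamma$ once.
We call the vertices of the resulting graph \emph{sites} and its $2m$ edges \emph{links}.
Each link joins an \emph{old} site, which is a vertex of $\Gamma$, to a \emph{new} site.
Two links are \emph{neighbors} if they share a site, so each link has between $1$ and $T$ neighbors.

\begin{lemma}\label{lem:classes}
In polynomial time, one can order the sites, with old sites first, and partition the links into at most $14m/T$ classes such that the following hold:
\begin{enumerate}[(a)]
\item The links of each class can be listed as $u_{1}w_{1},\ldots,u_{r}w_{r}$, where $u_{1}<\cdots<u_{r}<w_{r}<\cdots<w_{1}$.
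\item For any two distinct classes, at most one pair of neighbors has a link in each of them.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g:=\lceil\sqrt{m}\rceil$.
Order the old sites and orient the edges of $\Gamma$ arbitrarily.
List the edges by non-decreasing tail, and cut the list into at most $g$ consecutive buckets of $g$ edges, the last of which may be shorter.
Order the new sites in decreasing lexicographic order of the bucket and the head of their edges, breaking ties arbitrarily.

Edges that occupy the same position in different buckets have distinct tails, since $T\leq g$.
Hence, the links at their tails satisfy (a).
The links at the heads of the edges in one bucket can be divided into at most $T$ sets with distinct heads, and each of these satisfies (a).
Thus, the links are partitioned into at most $g(T+1)$ sets, all of whose subsets satisfy (a).

While one of these sets has at least $3T^{4}$ unassigned links, form a class by choosing $T$ of them one at a time.
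Never choose a link that
\begin{enumerate}[(i)]
\item has a common neighbor with a link already chosen for this class, or
\item has a neighbor in an earlier class in which a link already chosen for this class also has a neighbor.
\end{enumerate}
These rules exclude at most $T^{3}+T^{4}$ links, the chosen ones included, so a choice is always possible.
At the end, let each unassigned link be a class of its own.
Since $T^{6}\leq\sqrt{m}$, the number of classes is at most
\[
\frac{2m}{T}+3T^{4}g(T+1)\leq\frac{2m}{T}+12T^{5}\sqrt{m}\leq\frac{14m}{T}.
\]
Finally, suppose that two pairs of neighbors join the same two classes.
If the pairs share a link, then (i) was violated.
Otherwise, neither class is a single link, and (ii) was violated when the later one was formed.
\end{proof}

A \emph{profile} $\pi$ assigns a nonnegative integer $\pi(A,t)$ to each class $A$ and label $t$ so that $\sum_{t}\pi(A,t)=\abs{A}$.
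A solution $\xi$ \emph{has profile} $\pi$ if, for all $A$ and $t$, exactly $\pi(A,t)$ links of $A$ come from edges with label $t$.
The number of profiles is at most
\begin{equation}\label{eq:profiles}
\prod_{A}2^{\abs{A}+T}\leq 2^{16m}.
\end{equation}

Fix a profile $\pi$ and an integer $n\geq 16m+1$.
For each class $A$ and label $t$, create $2\pi(A,t)$ \emph{tiles} of class $A$ with label $t$.
A tile $i$ of class $A$ consists of two items $i^{-}$ and $i^{+}$, which have \emph{colors} $A^{-}$ and $A^{+}$.
This accounts for $8m$ items.
The other $n-8m$ items are \emph{markers} $\mu_{0},\mu_{1},\ldots$, each with a color of its own.

Now go through the sites in order.
For a site whose links lie in the classes $A_{1},\ldots,A_{r}$, which are distinct by Lemma~\ref{lem:classes}(a), write down
\[
A_{1}^{-},\ldots,A_{r}^{-},A_{1}^{+},\ldots,A_{r}^{+}.
\]
This produces a word of length $8m$.
For $\ell\in[8m]$, the space between $\mu_{\ell-1}$ and $\mu_{\ell}$ is the $\ell$th \emph{slot}.
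It has the $\ell$th color of the word and belongs to the site that produced this color.

Two distinct tiles \emph{conflict} in the following cases:
they have the same class;
their classes contain neighbors that meet at a new site, and their labels differ;
or their classes contain neighbors that meet at an old site, and their labels are not an allowed pair for the corresponding edges.
By Lemma~\ref{lem:classes}(b), at most one pair of neighbors is relevant here.
A ranking is \emph{admissible} if
\begin{enumerate}[(R1)]
\item the markers appear in order, and every other item lies in a slot of its color,
\item $i^{-}$ precedes $i^{+}$ for every tile $i$, and
\item $i^{+}$ precedes $j^{-}$ or $j^{+}$ precedes $i^{-}$ whenever the tiles $i$ and $j$ conflict.
\end{enumerate}
The following inequalities hold for all rankings:
\begin{align*}
x_{\mu_{\ell-1}\mu_{\ell}}&\leq 1 &&\text{for consecutive markers},\\
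x_{\mu_{0}v}\leq 1,\quad x_{v\mu_{8m}}&\leq 1 &&\text{for each non-marker $v$},\\
x_{\mu_{\ell-1}\mu_{\ell}}+x_{\mu_{\ell}v}+x_{v\mu_{\ell-1}}&\leq 2 &&\text{for each non-marker $v$ and slot $\ell$ of another color},\\
x_{i^{-}i^{+}}&\leq 1 &&\text{for each tile $i$},\\
x_{i^{-}i^{+}}+x_{i^{+}j^{-}}+x_{j^{-}j^{+}}+x_{j^{+}i^{-}}&\leq 3 &&\text{for conflicting tiles $i,j$}.
\end{align*}
Let $a^{T}x\leq a_{0}$ be their sum.
Then $a$ has nonnegative integer entries with sum $O(n^{2})$.
A ranking has value $a_{0}$ if and only if all of these inequalities are tight, that is, if and only if it is admissible.

\begin{lemma}\label{lem:admissible}
In an admissible ranking, both items of each tile lie in slots of a single site, each end of each link of a class $A$ holds exactly one tile of class $A$, and no two tiles at the same site conflict.
Conversely, every such placement of the tiles defines an admissible ranking.
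\end{lemma}
\begin{proof}
Call the marker between the last negative and the first positive slot of a site its \emph{center}.
If $i^{-}$ lies at the site $s$ and $i^{+}$ at the site $s'$, then $s\leq s'$ by (R2), and the centers of both $s$ and $s'$ lie between $i^{-}$ and $i^{+}$.
By (R3), conflicting tiles never enclose a common center.
A class $A$ has $2\abs{A}$ pairwise conflicting tiles, and its colors occur at exactly $2\abs{A}$ sites.
Therefore, $s=s'$ for each of its tiles, and each of these sites holds exactly one of them.
Tiles at the same site enclose its center, so they do not conflict.
The converse holds because tiles at different sites satisfy the alternative in (R3).
\end{proof}

In particular, every slot of an admissible ranking holds exactly one item, so all admissible rankings have the same sequence of colors.
Let $\mathcal{S}$ be the set of all rankings with this sequence of colors, namely the markers in order with the word above in their slots.
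For $\sigma\in\mathcal{S}$, let the \emph{mirror} $\sigma'\in\mathcal{S}$ be obtained by reversing the order of the items of each color.
Renaming items within colors shows that $K_{0}:=K(\sigma,\sigma')$ does not depend on $\sigma$.

\begin{lemma}\label{lem:mirror}
For $\sigma,\tau\in\mathcal{S}$, we have $K(\sigma,\tau)\leq K_{0}$, with equality if and only if $\tau=\sigma'$.
\end{lemma}
\begin{proof}
If $\tau\neq\sigma'$, there are items $u,v$ of the same color such that $u$ precedes $v$ in both rankings.
Exchange $u$ and $v$ in $\tau$.
This creates a disagreement on $\{u,v\}$, and the only other pairs affected are $\{u,w\}$ and $\{v,w\}$ for items $w$ between $u$ and $v$ in $\tau$.
If $w$ also lies between them in $\sigma$, the number of disagreements on these two pairs rises from zero to two.
Otherwise, it remains one.
Hence, the distance increases, and $\sigma'$ is the only ranking in $\mathcal{S}$ farthest from $\sigma$.
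\end{proof}

We say that $(\sigma,\tau)$ is a \emph{tight pair} if both rankings have value $a_{0}$ and $K(\sigma,\tau)=K_{0}$.
The following theorem is the source of both of our lower bounds.

\begin{theorem}\label{thm:encode}
Given a constraint system with $m$ edges, a profile $\pi$, and $n\geq 16m+1$, the data $a$, $a_{0}$, and $K_{0}$ can be computed in time polynomial in $n$.
Moreover, there is a linear map $\Lambda$ such that the following hold:
\begin{enumerate}[(a)]
\item No ranking has value greater than $a_{0}$, and no two rankings of value $a_{0}$ have distance greater than $K_{0}$.
\item If $(\sigma,\tau)$ is a tight pair, then $\Lambda x^{\sigma}$ and $\Lambda x^{\tau}$ are incidence vectors of solutions.
\item For each solution $\xi$ with profile $\pi$, there is a tight pair $(\sigma,\tau)$ such that $\Lambda x^{\sigma}=\Lambda x^{\tau}$ is the incidence vector of $\xi$.
\end{enumerate}
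\end{theorem}
\begin{proof}
The running time is clear from the construction, and (a) follows from Lemma~\ref{lem:mirror}.

For an edge $e$ of $\Gamma$, choose one of its two links.
Let $A$ be the class of this link, and let $\ell$ be the slot of color $A^{-}$ at its old end.
For an admissible ranking $\sigma$, let $\xi_{\sigma}(e)$ be the label of the tile in this slot.
Then the incidence vector of $\xi_{\sigma}$ is $\Lambda x^{\sigma}$, where
\[
(\Lambda x)_{e,t}:=\sum_{\text{tiles $i$ with label $t$}}\left(x_{\mu_{\ell-1}i^{-}}-x_{\mu_{\ell}i^{-}}\right).
\]
By Lemma~\ref{lem:classes}(a), passing from $\sigma$ to $\sigma'$ exchanges, for each link, the tiles of its class at its two ends.

Let $(\sigma,\tau)$ be a tight pair, so that both rankings are admissible and $\tau=\sigma'$.
For an edge $e$, consider the two tiles that $\sigma$ places at the old ends of the links of $e$, one from the class of each link.
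In $\tau$, both lie at the new site of $e$.
Since they do not conflict, both have the label $\xi_{\sigma}(e)$.
Hence, the tiles that $\sigma$ places at an old site carry the labels that $\xi_{\sigma}$ gives to the incident edges.
These tiles do not conflict either, so $\xi_{\sigma}$ is a solution.
By symmetry, so is $\xi_{\tau}$, which proves (b).

For (c), consider each edge $e$ and each of its links, and place a tile of the class of that link with label $\xi(e)$ at both ends of the link.
Since $\xi$ has profile $\pi$, we can do so using every tile exactly once.
By Lemma~\ref{lem:classes}(b), whether two tiles at a site conflict is decided by the two links of their classes at that site.
As $\xi$ is a solution, there are no conflicts, and we obtain an admissible ranking $\sigma$.
Its mirror has the same label in every slot, so it is admissible too, and $\xi_{\sigma}=\xi_{\sigma'}=\xi$.
\end{proof}

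\subsection{The Time Needed to Compute the Optimal Diameter}\label{subsec:time}
The ETH states that, for some $\delta>0$, no deterministic algorithm decides 3-SAT on $N$ variables in time $2^{\delta N}$.
Call a formula \emph{sparse of size $N$} if it has at most $N$ variables and $N$ clauses, each clause has at most three literals, and each variable occurs at most three times.
By the sparsification lemma~\cite{Impagliazzo2001} and the usual replacement of a variable by a cycle of implications, the ETH implies that satisfiability of sparse formulas of size $N$ cannot be decided in time $2^{o(N)}$.

We also use the routing theorem of Bene\v{s}~\cite{Benes1965}: every permutation of $[k]^{L}$ can be written, in polynomial time, as a sequence of $2L-1$ permutations, the $\ell$th of which changes only coordinate $\min\{\ell,2L-\ell\}$.
A \emph{line in direction $j$} is a set of $k$ points of $[k]^{L}$ that differ only in coordinate $j$.

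\begin{lemma}\label{lem:sat}
From a sparse formula of large size $N$, one can construct in polynomial time a constraint system with $m=O(N/\log N)$ edges that has a solution if and only if the formula is satisfiable.
\end{lemma}
\begin{proof}
Let $B$ be the least positive integer such that $k:=2^{B-1}$ satisfies $k^{13}\lfloor B/3\rfloor\geq N$.
Then $B=\Theta(\log N)$ and $k^{13}=O(N/\log N)$.
Store at most $\lfloor B/3\rfloor$ variables and at most $\lfloor B/3\rfloor$ clauses at each point of $[k]^{13}$.
The occurrences of variables in clauses form a bipartite multigraph of maximum degree at most $B$ between two copies of $[k]^{13}$.
By K\H{o}nig's theorem, it splits into $B$ matchings, which we extend to permutations $\rho_{1},\ldots,\rho_{B}$ of $[k]^{13}$.
Write $\rho_{b}=\rho_{b,25}\circ\cdots\circ\rho_{b,1}$, where $\rho_{b,\ell}$ changes only coordinate $\min\{\ell,26-\ell\}$.

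The graph $\Gamma$ has a vertex $(\ell,\lambda)$ for each $\ell\in[25]$ and each line $\lambda$ in direction $\min\{\ell,26-\ell\}$.
For $0\leq\ell\leq 25$ and $w\in[k]^{13}$, it has an edge $e_{\ell,w}$ that joins $(\ell,\lambda)$ and $(\ell+1,\lambda')$, where $w\in\lambda\cap\lambda'$.
For $\ell=0$ and $\ell=25$, the missing endpoint is a new vertex of degree one.
The labels are the $T:=2k$ strings of $B$ bits.
The maximum degree is $T$, and $m=26k^{13}\geq T^{12}$ for large $N$.

We require that bit $b$ of $e_{\ell-1,w}$ equals bit $b$ of $e_{\ell,\rho_{b,\ell}(w)}$; these two edges have a common endpoint.
In this way, each occurrence in the $b$th matching carries one bit from the point of its variable to the point of its clause.
We also require that the label of $e_{0,w}$ gives the same bit to all occurrences of any variable stored at $w$, and that the bits in the label of $e_{25,w}$ satisfy all clauses stored at $w$.
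Conditions on a single edge are imposed by deleting allowed pairs.
A solution now defines a satisfying assignment.
Conversely, a satisfying assignment defines a solution, with all unused bits set to zero.
\end{proof}

\begin{theorem}\label{thm:time}
Assume the ETH.
Then no deterministic algorithm computes $\dia{\lop{a}}$ for $n$ items in time $2^{o(n\log n)}$.
This holds even if $a$ has nonnegative integer entries with sum $O(n^{2})$ and an optimal ranking is part of the input.
\end{theorem}
\begin{proof}
Given a sparse formula of size $N$, apply Lemma~\ref{lem:sat} and set $n:=16m+1=O(N/\log N)$.
By Theorem~\ref{thm:encode}, the formula is satisfiable if and only if some profile has a tight pair.
A tight pair exists if and only if $\lop{a}$ has optimal value $a_{0}$ and optimal diameter $2K_{0}$.
For each profile, find an optimal ranking by Proposition~\ref{prop:lop-upper} and then run the supposed algorithm.
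By~\eqref{eq:profiles}, the total time is
\[
2^{16m}\left(2^{n}+2^{o(n\log n)}\right)=2^{o(N)},
\]
contrary to the ETH.
\end{proof}

A \emph{Kemeny ranking} of a list of rankings, called votes, minimizes the sum of the Kendall tau distances to the votes.

\begin{corollary}\label{cor:kemeny}
Assume the ETH.
Then no deterministic algorithm computes either of the following for $n$ items in time $2^{o(n\log n)}$:
\begin{enumerate}[(a)]
\item the largest distance between two Kemeny rankings of a list of $O(n^{2})$ votes,
\item the smallest distance between an optimal ranking of $\lop{a}$ and an optimal ranking of $\lop{\hat{a}}$, for given $a$ and $\hat{a}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), we use the construction of McGarvey~\cite{McGarvey1953}.
For each ordered pair $(i,j)$, take $a_{ij}$ copies of two votes: one lists $i$, $j$, and then the other items; the second lists the other items in reverse, and then $i$, $j$.
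The distances from $\sigma$ to these two votes sum to $\binom{n}{2}+1-2x^{\sigma}_{ij}$, so the Kemeny rankings are the optimal rankings of $\lop{a}$.
For (b), set $\hat{a}_{ij}:=a_{ji}$.
This reverses every optimal ranking, so the smallest distance is $\binom{n}{2}-\dia{\lop{a}}/2$.
\end{proof}

The algorithm in~\cite{Arrighi2021} is parameterized by the unanimity width $w$ of the votes, which is less than $n$.
Hence, under the ETH, its dependence on $w$ cannot be made $2^{o(w\log w)}$, even for two optimal rankings.

\section{The Diameter Polytope of the LOP}\label{sec:poly}
To turn Theorem~\ref{thm:encode} into an unconditional bound, we need a constraint system whose solutions have a slack matrix of nonnegative rank $2^{\Omega(m\log m)}$.
The bound must survive the restriction to a single profile.
Throughout this section, $k$ is a large integer and
\[
L:=660,\qquad q:=k^{5},\qquad\kappa:=3k.
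\]
By~\cite{Bollobas1988}, there is a constant $h>0$ such that, for all large $k$, some cubic graph $H$ on $\{0,1\}\times[k]$ has at least $h\abs{U}$ edges leaving every set $U$ of at most $k$ vertices.
This graph is connected and has $\kappa$ edges.

We build a graph $G$ on $V:=\mathbb{Z}_{L}\times[k]^{L}$.
For each $\ell\in[L]$ and each line $\lambda$ in direction $\ell$, place a copy of $H$ on $\{\ell-1,\ell\}\times\lambda$, where $(\ell-1,w)$ plays the role of $(0,w_{\ell})$ and $(\ell,w)$ plays the role of $(1,w_{\ell})$.
We call this copy a \emph{block} of \emph{layer} $\ell$.
Each vertex lies in two blocks, and two blocks share at most one vertex.
Thus, $G=(V,E)$ is $6$-regular, with $M:=Lk^{L-1}$ blocks and $m:=M\kappa=3Lk^{L}$ edges.

Let $\cF:=\mathbb{F}_{2}^{E\times[q]}$ be the set of \emph{tables} and $\cP:=[q]^{E}$ the set of \emph{pointers}.
A pair $(f,p)\in\cF\times\cP$ gives each edge $e$ the bit $f(e,p_{e})$.
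Fix a vertex $v_{0}\in\{0\}\times[k]^{L}$.
A vertex $v\neq v_{0}$ is \emph{violated} if the bits of its edges have odd sum, and $v_{0}$ is violated if they have even sum.
The number of violated vertices is always odd, so
\[
S(f,p):=(\text{number of violated vertices})-1
\]
defines a nonnegative matrix.
We will show that most of the weight of a rank one term of a small decomposition of $S$ survives when two random violations are added.
This forces the sum of the terms to grow faster than the number of violations.

\subsection{A Single Block}\label{subsec:block}
In this subsection, tables and pointers are restricted to one copy of $H$, so there are $2^{\kappa q}$ tables and $q^{\kappa}$ pointers.
Let $\Sigma$ be the space of even weight vectors in $\mathbb{F}_{2}^{V(H)}$.
The \emph{state} $\gamma(f,p)\in\Sigma$ records, at each vertex of $H$, the sum of the bits of its three edges.
For $s\in\Sigma$ and $u,v\in[k]$, let $s^{uv}$ be obtained from $s$ by changing the entries at $(0,u)$ and $(1,v)$.
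For a function $\beta$ on pointers, define
\[
\cT_{s}\beta(f):=\sum_{p\colon\gamma(f,p)=s}\beta(p),\qquad\beta(X):=\sum_{p\in X}\beta(p).
\]

For a random variable $U$ with values in a finite set $\mathcal{U}$, define $\dfc(U\mid U'):=\log\abs{\mathcal{U}}-\mathbb{H}(U\mid U')$, where $\mathbb{H}$ is the Shannon entropy.
If $B(U')\subseteq\mathcal{U}$ always has size at most $2^{-t}\abs{\mathcal{U}}$, where $t>0$, then conditioning on the event $U\in B(U')$ gives $\mathbb{H}(U\mid U')\leq 1+\log\abs{\mathcal{U}}-t\Pr[U\in B(U')]$.
That is,
\begin{equation}\label{eq:fano}
\Pr[U\in B(U')]\leq\frac{\dfc(U\mid U')+1}{t}.
\end{equation}
We also need the hypercontractive inequality~\cite[Chapter 9]{ODonnell2014}: if $\phi$ is a real function of uniformly random bits with Fourier coefficients $\hat{\phi}(D)$, and $r\geq 2$, then
\begin{equation}\label{eq:hyper}
\left(\Ex\abs{\phi}^{r}\right)^{2/r}\leq\sum_{D}(r-1)^{\abs{D}}\hat{\phi}(D)^{2}.
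\end{equation}

The following lemma bounds the weight that is lost when $s$ is changed to $s^{uv}$.
It allows an arbitrary second function $\beta'$, which will let us apply it to several blocks in succession.
Set $C:=5+6/h$.

\begin{lemma}\label{lem:block}
Let $0<\eta<1/2$, and let $k$ be sufficiently large in terms of $\eta$.
Let $s\in\Sigma$, let $\alpha,\beta\geq 0$, and let $(F,P)$ be a random pair with state $s$, chosen with probability proportional to $\alpha(f)\beta(p)$.
Set $\delta:=\dfc(P\mid F)+\dfc(F\mid P)$.
Then there are numbers $\lambda(u,v)\geq 0$, with average at most
\[
C\left(\eta+\frac{\delta}{\eta\kappa\log q}\right)
\]
over $u,v\in[k]$, such that for all $u,v\in[k]$ and every function $\beta'\geq 0$,
\begin{equation}\label{eq:block}
\Ex\min\left\{1,\frac{\cT_{s^{uv}}\beta'(F)}{\cT_{s}\beta(F)}\right\}\geq\Ex\min\left\{1,\frac{\beta'(P)}{\beta(P)}\right\}-\lambda(u,v).
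\end{equation}
\end{lemma}
\begin{proof}
We first decompose the support of $\beta$.
A non-empty subset $X$ of the support is a \emph{piece} with \emph{fixed set} $I\subseteq E(H)$ if $\abs{I}\leq\eta\kappa$, all pointers in $X$ agree on $I$, and
\begin{equation}\label{eq:dense}
\beta\left(\{p\in X\colon p_{D}=c\}\right)\leq q^{-\abs{D}/2}\beta(X)\quad\text{for all $D\subseteq E(H)\setminus I$ and $c\in[q]^{D}$}.
\end{equation}
Suppose that $\beta$ is positive and varies by a factor of at most two on a set $X'$ with $\abs{X'}\geq 2q^{(1-\eta/2)\kappa}$.
Then $X'$ contains a piece.
Indeed, take a maximal set $I$ for which some $X:=\{p\in X'\colon p_{I}=c\}$ satisfies $\beta(X)\geq q^{-\abs{I}/2}\beta(X')$; the empty set has this property.
Maximality gives~\eqref{eq:dense}, and
\[
q^{-\abs{I}/2}\leq\frac{\beta(X)}{\beta(X')}\leq\frac{2q^{\kappa-\abs{I}}}{\abs{X'}}\leq q^{\eta\kappa/2-\abs{I}}
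\]
gives $\abs{I}\leq\eta\kappa$.
Remove pieces from the support, one at a time, until the remaining set $X_{0}$ contains no piece.
From now on, a piece means one of those removed.

Next, we bound $\Pr[P\in X_{0}]$.
For each possible value $f$ of $F$, let $\beta_{f}$ be the maximum of $\beta(p)$ subject to $\gamma(f,p)=s$.
Given $F=f$, the pointer $P$ is distributed in proportion to $\beta$ on these pointers, so $\beta(P)<q^{-2\kappa}\beta_{f}$ has probability at most $q^{-\kappa}$.
The set of all $p\in X_{0}$ with $q^{-2\kappa}\beta_{f}\leq\beta(p)\leq\beta_{f}$ splits into at most $2\kappa\log q+1$ sets on which $\beta$ varies by a factor of at most two.
None of them contains a piece, so their total size is at most $q^{(1-\eta/3)\kappa}$ for large $k$.
By~\eqref{eq:fano},
\begin{equation}\label{eq:remainder}
\Pr[P\in X_{0}]\leq q^{-\kappa}+\frac{3(\delta+1)}{\eta\kappa\log q}.
\end{equation}

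Say that a piece with fixed set $I$ \emph{separates} $(u,v)$ if $(0,u)$ and $(1,v)$ lie in different components of $H-I$.
At most one component has more than $k$ vertices, and by expansion the others have at most $2\abs{I}/h\leq 6\eta k/h$ vertices in total.
Hence, each piece separates at most a fraction $6\eta/h$ of the pairs $(u,v)$.
Define
\[
\lambda(u,v):=4\eta+\Pr[P\in X_{0}]+\Pr[\text{$P$ lies in a piece that separates $(u,v)$}]+\frac{\delta+1}{\kappa\log q}.
\]
By~\eqref{eq:remainder}, these numbers have the required average when $k$ is large.

It remains to prove~\eqref{eq:block}.
Fix $u$, $v$, and $\beta'$, and set $\theta:=\min\{1,\beta'/\beta\}$ on the support of $\beta$.
Consider a piece $X$ with fixed set $I$, let $J:=E(H)\setminus I$, and let $\beta_{X}$ equal $\beta$ on $X$ and zero elsewhere.
For $g\in\{1,\theta\}$ and $w\in\mathbb{F}_{2}^{J}$, define
\[
\phi_{g,w}(f):=\sum_{p\in X}\frac{g(p)\beta(p)}{\beta(X)}\prod_{e\in J}\left(1+(-1)^{w_{e}+f(e,p_{e})}\right).
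\]
The product equals $2^{\abs{J}}$ if $(f,p)$ gives the bits $w$ to $J$, and it is zero otherwise.
Expanding it gives the Fourier expansion of $\phi_{g,w}$ in the entries of $f$.
The constant term is $\bar{g}:=(g\beta)(X)/\beta(X)$, and there is one further term for each non-empty $D\subseteq J$ and each $c\in[q]^{D}$, of degree $\abs{D}$.
For fixed $D$, the absolute values of the coefficients sum to at most one, and each is at most $q^{-\abs{D}/2}$ by~\eqref{eq:dense}.
Therefore, for $r:=2\kappa\log q$ and a uniformly random table,~\eqref{eq:hyper} gives
\[
\left(\Ex\abs{\phi_{g,w}-\bar{g}}^{r}\right)^{2/r}\leq\left(1+\frac{r}{\sqrt{q}}\right)^{\kappa}-1\leq\left(\frac{\eta}{2}\right)^{2},
\]
where the last step holds for large $k$ since $\kappa r/\sqrt{q}\to 0$.
Call a table $f$ \emph{exceptional} for $X$ if $\abs{\phi_{g,w}(f)-\bar{g}}>\eta$ for some $g$ and $w$.
By Markov's inequality, the fraction of exceptional tables is at most $2^{\kappa+1-r}\leq q^{-\kappa}$.
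By~\eqref{eq:fano}, the probability that $P$ lies in a piece for which $F$ is exceptional is at most $(\delta+1)/(\kappa\log q)$.

Call $X$ \emph{good} for $f$ if $f$ is not exceptional for $X$ and $X$ does not separate $(u,v)$.
Suppose that this is the case.
All pairs $(f,p)$ with $p\in X$ give the same bits to $I$, so their state is determined by their bits $w$ on $J$.
Adding a path from $(0,u)$ to $(1,v)$ in $H-I$ shows that the states $s$ and $s^{uv}$ arise from the same number of vectors $w$.
Let $\nu$ be this number multiplied by $2^{-\abs{J}}\beta(X)$.
Summing over these vectors gives
\[
\cT_{s^{uv}}(\theta\beta_{X})(f)\geq\nu(\bar{\theta}-\eta),\qquad
\cT_{s}(\theta\beta_{X})(f)\leq\nu(\bar{\theta}+\eta),\qquad
\cT_{s}\beta_{X}(f)\geq\nu(1-\eta)\geq\frac{\nu}{2},
\]
and hence
\[
\cT_{s^{uv}}(\theta\beta_{X})(f)\geq\cT_{s}(\theta\beta_{X})(f)-4\eta\,\cT_{s}\beta_{X}(f).
\]
Sum over the pieces that are good for $f$, use $\beta'\geq\theta\beta$, and divide by $\cT_{s}\beta(f)$.
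If $\chi$ is the indicator of the event that $P$ lies in a piece that is good for $F$, we obtain
\[
\frac{\cT_{s^{uv}}\beta'(f)}{\cT_{s}\beta(f)}\geq\Ex\left[\chi\,\theta(P)\mid F=f\right]-4\eta.
\]
The right side is at most one, so the left side of~\eqref{eq:block} is at least $\Ex\,\theta(P)-\Pr[\chi=0]-4\eta$.
This is at least $\Ex\,\theta(P)-\lambda(u,v)$, as required.
\end{proof}

\subsection{Routes through the Blocks}\label{subsec:routes}
We return to the whole graph $G$.
The \emph{state} of $(f,p)\in\cF\times\cP$ is the vector $s\in\Sigma^{M}$ with $s_{b}=\gamma(f_{b},p_{b})$ for each block $b$.
The incidence vector of the violated vertices is an affine function $\viol(s)\in\mathbb{F}_{2}^{V}$ of the state.

Let $t,t'\in[k]^{L}$, and let $w^{\ell}:=(t'_{1},\ldots,t'_{\ell},t_{\ell+1},\ldots,t_{L})$ for $0\leq\ell\leq L$.
The \emph{route} $R$ from $t$ to $t'$ consists of the blocks $b_{1},\ldots,b_{L}$, where $b_{\ell}$ is the block of layer $\ell$ that contains $(\ell-1,w^{\ell-1})$ and $(\ell,w^{\ell})$.
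To \emph{flip} $R$ in a state $s$ is to replace each $s_{b_{\ell}}$ by $s_{b_{\ell}}^{uv}$, with $u=t_{\ell}$ and $v=t'_{\ell}$.
This adds the unit vectors of $(0,t)$ and $(0,t')$ to $\viol(s)$.
If $t$ and $t'$ are independent and uniform, then for each $\ell$ the block $b_{\ell}$ is uniform in its layer and independent of $(t_{\ell},t'_{\ell})$, because it is determined by the other coordinates.

Fix functions $\alpha\geq 0$ on $\cF$ and $\beta\geq 0$ on $\cP$.
The \emph{weight} of $(f,p)$ is $\alpha(f)\beta(p)$, and $Z(s)$ denotes the total weight of the pairs with state $s$.

Let $\cN$ be a set of blocks.
A \emph{pattern outside $\cN$} makes one of three choices for each block not in $\cN$: it reveals the table, the pointer, or both.
The \emph{observation} of a pair is the list of its revealed parts.
Fix a state $s$ and the observation $o$ of some pair whose state agrees with $s$ outside $\cN$.
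Let $\alpha_{o}(f_{\cN})$ be the sum of $\alpha(f)$ over all tables $f$ that extend $f_{\cN}$ and the revealed tables, and satisfy $\gamma(f_{b},p_{b})=s_{b}$ in each block where only the pointer $p_{b}$ is revealed.
Define $\beta_{o}(p_{\cN})$ in the same way, with tables and pointers interchanged.
In each block outside $\cN$, the condition on the state involves at most one unrevealed part.
Consequently,
\begin{equation}\label{eq:product}
\alpha_{o}(f_{\cN})\,\beta_{o}(p_{\cN})
\end{equation}
is the total weight of the pairs that have observation $o$, restrict to $(f_{\cN},p_{\cN})$ on $\cN$, and have state $s$ outside $\cN$.

Suppose that $Z(s)>0$, and choose a pair $(F,P)$ with state $s$ with probability proportional to its weight.
Let $\omega$ be a pattern outside a single block $b$, and let $O$ be the observation of $(F,P)$.
By~\eqref{eq:product}, given $O=o$, Lemma~\ref{lem:block} applies to $(F_{b},P_{b})$ with $\alpha_{o}$, $\beta_{o}$, and $s_{b}$.
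Let $\lambda_{b}(\omega;u,v)$ be the expectation over $O$ of the resulting number $\lambda(u,v)$.
We say that $s$ is \emph{heavy} if
\begin{equation}\label{eq:heavy}
Z(s)\geq q^{-3\zeta m}\abs{V}\abs{\cF}\abs{\cP}.
\end{equation}
Here, the constants $\eta$ and then $\zeta>0$ are chosen so small that
\begin{equation}\label{eq:constants}
L\,3^{10L}\,C\left(\eta+\frac{9L\zeta}{\eta}\right)\leq\frac{1}{100}.
\end{equation}

\begin{lemma}\label{lem:average}
Suppose that all weights are at most $\abs{V}$ and that $s$ is heavy.
Then the average of $\lambda_{b}(\omega;u,v)$, over all blocks $b$ in a given layer, all patterns $\omega$ outside $b$, and all $u,v\in[k]$, is at most $C(\eta+9L\zeta/\eta)$.
\end{lemma}
\begin{proof}
By~\eqref{eq:heavy}, no value of $(F,P)$ has probability above $q^{3\zeta m}/(\abs{\cF}\abs{\cP})$.
Hence,
\[
\mathbb{H}(F,P)\geq\log(\abs{\cF}\abs{\cP})-3\zeta m\log q.
\]
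Choose a pattern on all blocks uniformly at random.
For each block $b$, let $O_{b}$ be the observation outside $b$, and set
\[
\delta_{b}:=\dfc(P_{b}\mid F_{b},O_{b})+\dfc(F_{b}\mid P_{b},O_{b}).
\]
For every pattern, the chain rule and the subadditivity of entropy show that $\dfc(U\mid\text{all revealed parts})$, summed over the unrevealed parts $U$, is at most $3\zeta m\log q$.
A block $b$ contributes the first term of $\delta_{b}$ to this sum if only its table is revealed, and the second if only its pointer is revealed.
Each case has probability $1/3$, and neither term depends on the choice made at $b$.
Therefore, $\Ex\sum_{b}\delta_{b}\leq 9\zeta m\log q$.
A layer has $M/L$ blocks and $m=M\kappa$, so the average of $\Ex\,\delta_{b}$ over a layer is at most $9L\zeta\kappa\log q$.
Since $\delta_{b}$ is the expectation over $O_{b}$ of the quantity $\delta$ in Lemma~\ref{lem:block}, the result follows.
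\end{proof}

Now, let $R$ be the route from $t$ to $t'$, let $s'$ be obtained from $s$ by flipping $R$, and let $\omega$ be a pattern outside $R$.
A pair $(f,p)$ with state $s'$ and observation $o$ is \emph{reversible along $R$} if either side alone can restore the state $s$, in the following sense:
\begin{enumerate}[(i)]
\item there is an $\tilde{f}_{R}$ with $\alpha_{o}(\tilde{f}_{R})>0$ such that $(\tilde{f}_{R},p_{R})$ has state $s$ on $R$, and
\item there is a $\tilde{p}_{R}$ with $\beta_{o}(\tilde{p}_{R})>0$ such that $(f_{R},\tilde{p}_{R})$ has state $s$ on $R$.
\end{enumerate}
Let $\omega^{\ell}$ be the pattern outside $b_{\ell}$ that extends $\omega$ by revealing only the tables of $b_{1},\ldots,b_{\ell-1}$ and only the pointers of $b_{\ell+1},\ldots,b_{L}$.

\begin{lemma}\label{lem:route}
If $Z(s)>0$, then the pairs with state $s'$ that are reversible along $R$ have total weight at least
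\[
Z(s)\left(1-\sum_{\ell=1}^{L}\lambda_{b_{\ell}}(\omega^{\ell};t_{\ell},t'_{\ell})\right).
\]
\end{lemma}
\begin{proof}
We abbreviate the subscript $b_{\ell}$ to $\ell$.
For each observation $o$, let $\beta_{0}:=\beta_{o}$, and let $\beta'_{0}(p_{R})$ equal $\beta_{o}(p_{R})$ if $p_{R}$ satisfies (i) and zero otherwise.
For $\ell\in[L]$, define
\[
\beta_{\ell}(f_{\leq\ell},p_{>\ell}):=\sum_{p_{\ell}\colon\gamma(f_{\ell},p_{\ell})=s_{\ell}}\beta_{\ell-1}(f_{<\ell},p_{\geq\ell}),\qquad
\beta'_{\ell}(f_{\leq\ell},p_{>\ell}):=\sum_{p_{\ell}\colon\gamma(f_{\ell},p_{\ell})=s'_{\ell}}\beta'_{\ell-1}(f_{<\ell},p_{\geq\ell}).
\]
Let $O$ be the observation of $(F,P)$, and let $r_{\ell}$ be the expectation of $\min\{1,\beta'_{\ell}/\beta_{\ell}\}$, evaluated at $o=O$ and $(F_{\leq\ell},P_{>\ell})$.
Since $F_{R}$ shows that $P_{R}$ satisfies (i), we have $r_{0}=1$.

The observation for $\omega^{\ell}$ is $(O,F_{<\ell},P_{>\ell})$.
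Given this observation, the function on pointers that enters the definition of $\lambda_{b_{\ell}}(\omega^{\ell};\cdot,\cdot)$ is $\beta_{\ell-1}(F_{<\ell},\cdot,P_{>\ell})$.
Apply~\eqref{eq:block} with $\beta'_{\ell-1}(F_{<\ell},\cdot,P_{>\ell})$ as the second function, and take expectations.
This gives
\[
r_{\ell}\geq r_{\ell-1}-\lambda_{b_{\ell}}(\omega^{\ell};t_{\ell},t'_{\ell}).
\]
Finally, by~\eqref{eq:product}, the event $(O,F_{R})=(o,f_{R})$ has probability $\alpha_{o}(f_{R})\beta_{L}(f_{R})/Z(s)$, and this is zero unless $f_{R}$ satisfies (ii).
Therefore, $Z(s)r_{L}$ is at most the sum of $\alpha_{o}(f_{R})\beta'_{L}(f_{R})$ over all $o$ and all $f_{R}$ that satisfy (ii).
Again by~\eqref{eq:product}, this sum is the total weight of the reversible pairs.
\end{proof}

\subsection{The Extension Complexity of the Diameter Polytope}\label{subsec:xc}
We can now bound the nonnegative rank of $S$ on any large set of pointers.

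\begin{theorem}\label{thm:rank}
Let $k$ be sufficiently large, and let $Y\subseteq\cP$ satisfy $\abs{Y}\geq q^{(1-\zeta)m}$.
Then the restriction of $S$ to $\cF\times Y$ has nonnegative rank at least $q^{\zeta m}$.
\end{theorem}
\begin{proof}
Suppose that the restriction is a sum of fewer than $q^{\zeta m}$ nonnegative \emph{terms} $\alpha(f)\beta(p)$, and extend each $\beta$ by zero outside $Y$.
Every term has weights at most $\abs{V}$.
For a fixed pointer, a uniformly random table gives uniformly random bits, and hence a uniformly random state, because $H$ is connected.
Thus, each state is attained by exactly $Z_{0}:=\abs{\cF}\abs{Y}/\abs{\Sigma}^{M}$ pairs in $\cF\times Y$.
If $\abs{\viol(s)}$ denotes the number of violated vertices, it follows that
\begin{equation}\label{eq:total}
\sum_{\text{terms}}Z(s)=\left(\abs{\viol(s)}-1\right)Z_{0}.
\end{equation}
Since $\abs{\Sigma}^{M}\leq 2^{m}$, the terms for which $s$ is not heavy contribute at most
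\begin{equation}\label{eq:light}
q^{-2\zeta m}\abs{V}\abs{\cF}\abs{\cP}\leq q^{-\zeta m}2^{m}\abs{V}Z_{0}\leq\frac{Z_{0}}{100}
\end{equation}
to this sum when $k$ is large.

Choose $t^{1},\ldots,t^{5}\in[k]^{L}$ independently and uniformly.
Choose $s^{*}$ uniformly among the states for which $\viol(s^{*})$ is the sum of the unit vectors of $(0,t^{1}),\ldots,(0,t^{5})$.
Such states exist, as one sees by flipping routes in the zero state.
For $i<j$, let $R_{ij}$ be the route from $t^{i}$ to $t^{j}$, and let $s^{ij}$ be obtained from $s^{*}$ by flipping $R_{ij}$.
Let $\cN$ be the union of the ten routes, so that $\abs{\cN}\leq 10L$.
Choose a uniformly random pattern outside $\cN$, and extend it to a pattern outside each $R_{ij}$ by revealing both parts of every block in $\cN\setminus R_{ij}$.
For each term, let $W_{ij}$ be the total weight of the pairs with state $s^{*}$ that are reversible along $R_{ij}$.

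Let $\cG$ be the event that the five points are distinct and that $R_{ij}$ and $R_{i'j'}$ have no common block whenever $\{i,j\}\cap\{i',j'\}=\emptyset$.
Such routes are independent, and they meet in a given layer with probability $k^{1-L}$.
Hence, $\Pr[\cG]\geq 0.99$ for large $k$.
Let $\chi$ be the indicator of $\cG$.
We estimate
\[
W:=\sum_{\text{terms}}\,\sum_{i<j}\Ex\left[\chi W_{ij}\right]
\]
in two ways.

For the upper bound, fix a term and suppose that $\cG$ holds.
We claim that no pair $(f,p)$ is reversible along two routes $R$ and $R'$ whose index pairs are disjoint.
Otherwise, let $o$ be its observation outside $\cN$, where all states under consideration agree.
Since both parts are revealed on $\cN\setminus R$, condition (i) for $R$ lets us change $f_{\cN}$ on $R$ to obtain $\tilde{f}_{\cN}$ with $\alpha_{o}(\tilde{f}_{\cN})>0$.
Likewise, condition (ii) for $R'$ lets us change $p_{\cN}$ on $R'$ to obtain $\tilde{p}_{\cN}$ with $\beta_{o}(\tilde{p}_{\cN})>0$.
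The routes have no common block, so the state of $(\tilde{f}_{\cN},\tilde{p}_{\cN})$ is obtained from $s^{*}$ by flipping both of them.
By~\eqref{eq:product}, some pair with this state has positive weight.
But this state has exactly one violated vertex, contrary to~\eqref{eq:total}.
This proves the claim.

A family of pairwise intersecting two element subsets of $[5]$ has at most four members.
Therefore, $\chi\sum_{i<j}W_{ij}\leq 4Z(s^{*})$, and~\eqref{eq:total} gives
\begin{equation}\label{eq:upper}
W\leq 16Z_{0}.
\end{equation}

For the lower bound, fix $i<j$.
Given the five points, $s^{ij}$ is uniform among the states whose violation vector is the sum of the unit vectors of the other three.
Hence, given these three points and $s^{ij}=s$, the points $t^{i}$ and $t^{j}$ are still independent and uniform.
Consider a term for which $s$ is heavy, and apply Lemma~\ref{lem:route} to $R_{ij}$.
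For each $\ell$, the triple $(b_{\ell},t^{i}_{\ell},t^{j}_{\ell})$ is uniform.
Given all five points, the pattern $\omega^{\ell}$ takes each value with at most $3^{10L}$ times the uniform probability.
By Lemma~\ref{lem:average} and~\eqref{eq:constants}, the sum in Lemma~\ref{lem:route} has conditional expectation at most $1/100$.
Consequently,
\[
\sum_{\text{terms}}\Ex\left[\chi W_{ij}\right]\geq\Ex\left[\left(\chi-\frac{1}{100}\right)\sum_{\substack{\text{terms for which}\\ \text{$s^{ij}$ is heavy}}}Z(s^{ij})\right].
\]
By~\eqref{eq:total} and~\eqref{eq:light}, the inner sum is always at most $2Z_{0}$, and it is at least $1.99Z_{0}$ when $\cG$ holds.
The right side is therefore at least $(0.99\cdot 1.99-0.02)Z_{0}\geq 1.9Z_{0}$.
Summing over the ten pairs gives $W\geq 19Z_{0}$, which contradicts~\eqref{eq:upper}.
\end{proof}

The objective~\eqref{eq:obj} depends only on $x+y$ and $\one^{T}z$.
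Hence, the diameter program for the LOP may equally be solved over the projection
\[
Q^{n}:=\left\{(x+y)\oplus\one^{T}z\colon x\oplus y\oplus z\in P^{n}_{\LOD}\right\}.
\]
Deleting the last coordinate of $Q^{n}$ leaves $2P^{n}_{\mathrm{LO}}$, which has extension complexity at most $n2^{n-1}$.
Our second main result shows that this one coordinate already destroys the single exponential bound.

\begin{theorem}\label{thm:xc}
Both $\xc(P^{n}_{\LOD})$ and $\xc(Q^{n})$ are $2^{\Theta(n\log n)}$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:lop-upper} and Theorem~\ref{thm:facts}(a), it suffices to bound $\xc(Q^{n})$ from below.
Let $k$ be the largest integer for which $m=3Lk^{L}$ satisfies $16m+1\leq n$.
Then $m=\Theta(n)$ and $\log q=\Theta(\log n)$.

Define a constraint system on $\Gamma:=G$ as follows.
A label of an edge $e$ lists an element of $[q]$ for $e$ and for each of the ten edges that meet $e$.
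Two labels form an allowed pair if they agree on all edges that both of them list.
There are $T=q^{11}=k^{55}\geq 6$ labels, and $T^{12}=k^{L}\leq m$, as Definition~\ref{def:system} requires.
The solutions correspond bijectively to the pointers $p\in\cP$.
By~\eqref{eq:profiles}, some profile is shared by a set $Y$ of at least $2^{-16m}q^{m}\geq q^{(1-\zeta)m}$ pointers, provided that $k$ is large.
Apply Theorem~\ref{thm:encode} to this profile.

Every vertex $x^{\sigma}\oplus x^{\tau}\oplus z$ of $P^{n}_{\LOD}$ satisfies $\one^{T}z\geq\binom{n}{2}-K(\sigma,\tau)$, with equality when $z_{ij}=x^{\sigma}_{ij}x^{\tau}_{ij}$ for all $i\neq j$.
By Theorem~\ref{thm:encode}(a), imposing first $a^{T}(x+y)=2a_{0}$ and then $\one^{T}z=\binom{n}{2}-K_{0}$ therefore defines a face of $Q^{n}$.
After its constant last coordinate is deleted, this face is
\[
Q':=\conv\left\{x^{\sigma}+x^{\tau}\colon\text{$(\sigma,\tau)$ is a tight pair}\right\}.
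\]

Fix a table $f$.
Whether a vertex of $G$ is violated can be read from the label of any one of its edges.
Hence, there is a linear function $\psi_{f}$ that takes the value $S(f,p)+1$ at the incidence vector of the solution $p$, for every $p\in\cP$.
By Theorem~\ref{thm:encode}(b), the inequality $\psi_{f}(\Lambda w)\geq 2$ holds for all $w\in Q'$.
By Theorem~\ref{thm:encode}(c), for each $p\in Y$ there is a point of $Q'$, independent of $f$, at which its slack is $2S(f,p)$.
Theorems~\ref{thm:facts} and~\ref{thm:rank} now give
\[
\xc(Q^{n})\geq\xc(Q')\geq q^{\zeta m}-1=2^{\Omega(n\log n)}.\qedhere
\]
\end{proof}

\section{The Optimal Diameter of the Symmetric TSP}\label{sec:tsp}
Let $\tsp{a}$ be the problem of finding a tour of minimum cost in the complete graph on $n$ vertices with integer edge costs $a$.
Tours are represented by the incidence vectors of their edge sets, and $P^{n}_{\TSD}$ denotes the diameter polytope.
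Two rankings may differ in $n(n-1)$ coordinates, but two tours differ in at most $2n$.
This is enough to prevent the increase in complexity seen above.

\begin{proposition}\label{prop:tsp}
The optimal diameter of $\tsp{a}$ can be computed in time $2^{O(n)}$, and $\xc(P^{n}_{\TSD})=2^{\Theta(n)}$.
\end{proposition}
\begin{proof}
The dynamic program of Held and Karp~\cite{Held1962} represents tours by paths in an acyclic digraph with $O(n^{2}2^{n})$ arcs.
As in Proposition~\ref{prop:lop-upper}, it solves $\tsp{a}$ in time $2^{O(n)}$ and gives an extended formulation of the traveling salesman polytope of size $2^{O(n)}$.
Both upper bounds now follow from Proposition~\ref{prop:universal} with $w=\min\{2n,\binom{n}{2}\}$.
For the lower bound, note that $P^{n}_{\TSD}$ projects onto the traveling salesman polytope, which has extension complexity $2^{\Omega(n)}$ by~\cite{Rothvoss2017}.
\end{proof}

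\section{Conclusion}
The LOP and the TSP pass their facets on to their diameter polytopes in the same way, but only the TSP passes on its single exponential complexity (Proposition~\ref{prop:tsp}).
For the LOP, the diameter polytope has extension complexity $2^{\Theta(n\log n)}$ (Theorem~\ref{thm:xc}), and under the ETH, the time needed to compute the optimal diameter is of the same form (Proposition~\ref{prop:lop-upper} and Theorem~\ref{thm:time}).
The common cause is that a most distant pair of optimal rankings can store and check $\Omega(n\log n)$ bits (Theorem~\ref{thm:encode}).

These are worst-case statements about exact computation and exact linear formulations, and the constants in our exponents are very small, especially in Theorem~\ref{thm:xc}.
It would be interesting to know whether the true growth is $(n!)^{1+o(1)}$, and whether semidefinite formulations obey the same lower bound.
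Finally, our objective vectors use weights that grow with $n$.
We do not know whether the optimal diameter can be computed in time $2^{O(n)}$ when all weights are zero or one, or when the optimal rankings are the linear extensions of a poset.

\end{document}
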